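# On the converse to the robust null space property: sharp rates for the $\ell^p$ minimiser

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The robust null space property of order $m$ with constant $\rho<1$ bounds the error of $\ell^p$ minimisation by $2(1+\rho)/(1-\rho)$ times the best $m$-term error, both measured by $\|\cdot\|_p^p$. Davies and Gribonval stated a converse for some feasible vector, under a restriction on $(p,\rho)$, and left open the case of the minimiser itself.

For $0<p<1$ we prove that failure of the property forces the constant of the minimiser to be at least $c_p(1-\rho)^{-1/2}$, for every matrix and every $m$. This order is attained for all sufficiently large $m$. For $p=0$ the order is $(1-\rho)^{-1}$, while for $p=1$ the constant can be arbitrarily close to $2$, whatever $\rho$ and $m$. We also correct the converse for feasible vectors and remove its restriction.

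## 1. Introduction

This paper asks how much the accuracy of $\ell^p$ minimisation on compressible signals reveals about the null space of the sensing matrix. Accuracy is usually deduced from a robust null space property (NSP) [2, 3]. In the other direction, Davies and Gribonval [4] argued that when this property fails, some vector with the right measurements and no larger $\ell^p$ quasi-norm lies far from the signal. They asked whether their restriction on the parameters is needed and whether $p=0$ can be included. They also pointed out that their argument says nothing about the vector that $\ell^p$ minimisation actually returns.

Here we address all three points. Our main result is a converse for the minimiser when $0<p<1$, independent of all dimensions and of optimal order in $\rho$. It has no analogue for $p=1$. We then show that, for $0<p\le1$ and a fixed null space constant below one, the classical error constant is asymptotically exact when the null space has dimension $o(m)$. This covers the matrices with small restricted isometry constant (RIC) found in [4].

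## 2. Notation

Let $\Phi\in\mathbb R^{M\times N}$, $M<N$, have null space $\mathcal N$, and fix $m\ge1$ and $0\le p\le1$. We write
$$[v]:=\|v\|_p^p=\sum_i|v_i|^p,$$
with $[v]:=\|v\|_0$ when $p=0$. This quantity satisfies the triangle inequality. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The best $m$-term error is $\sigma(y):=\min_{|S|\le m}[y_{S^c}]$.

We call $v$ *minimal* if $[v]\le[v+u]$ for all $u\in\mathcal N$. Multiples of a minimal vector are minimal. So are its restrictions, because $[v]\le[v+u]\le[v_S+u]+[v_{S^c}]$.

For $0<p<1$ put $\gamma:=2-2^p\in(0,1)$. Concavity gives $(s+t)^p-s^p\le(2^p-1)t^p$ for $s\ge t\ge0$. Hence, for all real $s,t$,
$$|s+t|^p\le|s|^p+|t|^p-\gamma\min(|s|,|t|)^p.\tag{1}$$

## 3. Instance optimality of the $\ell^p$ minimiser

Let $y^\star$ be a minimal vector with $\Phi y^\star=\Phi y$. Ties may be broken by any rule depending only on $\Phi y$, and our results hold for every such rule. The *instance optimality constant* $C(\Phi)$ is the least $C$ such that
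$$[y-y^\star]\le C\,\sigma(y)\quad\text{for all }y,$$
and is infinite if there is none. The *null space constant* is
$$\rho(\Phi):=\max\big\{[z_\Omega]/[z_{\Omega^c}]:\ 0\ne z\in\mathcal N,\ |\Omega|\le m\big\}.$$
Thus the robust NSP with constant $\rho$, as defined in [4], fails exactly when $\rho(\Phi)\ge\rho$.

Suppose that $u=y-\hat y\in\mathcal N$, that $[\hat y]\le[y]$, and that $S$ indexes the $m$ largest entries of $y$. The triangle inequality gives
$$[u]-2[u_S]\le2\sigma(y).\tag{2}$$
When $\rho(\Phi)<1$ this yields the classical bound [2, 4]
$$C(\Phi)\le K(\rho(\Phi)),\qquad K(\rho):=2\,\frac{1+\rho}{1-\rho}.\tag{3}$$

Several partial converses are known. For $p=1$, the robust NSP is equivalent to an inequality for all pairs of vectors with equal measurements [6, Theorem 4.14]. Xu and Hassibi [10] gave particular matrices for which an $\ell^1$ minimiser attains (3), and observed that such bounds can be loose for a given matrix. The necessary condition of Cohen, Dahmen and DeVore [3] applies to every decoder and gives $\rho(\Phi)\le C(\Phi)-1$. As $C(\Phi)\ge2$ (see Appendix C), this does not keep $\rho(\Phi)$ away from $1$.

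**Theorem 1 (Converse for the minimiser).** *Let $0<\rho<1$.*

*(i) If $0<p<1$, then for every $m$ and every $\Phi$ with $\rho(\Phi)\ge\rho$,*
$$C(\Phi)\ge\frac{c_p}{\sqrt{1-\rho}},\qquad c_p:=\Big(\frac{\gamma}{600}\Big)^{\frac32+\frac p{1-p}}.$$

*(ii) If $0<p<1$, then for every $m\ge m_0(p,\rho)$ there is a matrix with*
$$\rho(\Phi)\ge\rho\quad\text{and}\quad C(\Phi)\le\frac{280}{\gamma\sqrt{1-\rho}}.$$

*(iii) If $p=1$, then for every $m$ the infimum of $C(\Phi)$, over matrices of all sizes with $\rho(\Phi)\ge\rho$, equals $2$.*

*(iv) If $p=0$, then $C(\Phi)\ge K(\rho)/2$ whenever $\rho(\Phi)\ge\rho$.*

The proofs of the theorems are in the appendices. For $0<p<1$, part (i) says that a finite instance optimality constant forces
$$\rho(\Phi)\le1-c_p^2/C(\Phi)^2,$$
and part (ii) shows that the square cannot be replaced by a smaller power.

If any feasible vector may replace the minimiser, as in [4], almost all of $K(\rho)$ is recovered.

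**Theorem 2 (Converse for feasible vectors).** *Let $0\le p\le1$, $0<\rho<1$ and $\rho(\Phi)\ge\rho$. There are $y\ne\hat y$ with $\Phi y=\Phi\hat y$, $[\hat y]\le[y]$ and*
$$[y-\hat y]\ge\frac{2(1+\rho)}{1-\rho+(2^{1-p}-1)\rho/m}\,\sigma(y).\tag{4}$$
*The constant cannot be increased when $\mathcal N$ is spanned by the all-ones vector of odd length $N>2m$ and $\rho=m/(N-m)$.*

For $p=1$, (4) is [4, Lemma 1]. For $p<1$ that lemma claims the constant $K(\rho)$ on a range of parameters including all $\rho\ge1/3$, and this claim needs correcting. For $N=3$, $m=1$ and $\rho=1/2$, the best constant is $3\cdot2^p<6=K(1/2)$. The discrepancy arises in the last substitution of the proof in [4], which produces $\rho+1$ where condition (7) of that paper has $3\rho+1$.

The minimiser itself comes close to (3) when the null space is small.

**Theorem 3 (Null spaces of small dimension).** *Let $0<p\le1$, $\rho(\Phi)<1$ and $d=\dim\mathcal N$. For an absolute constant $c$,*
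$$0\le\frac1{C(\Phi)}-\frac1{K(\rho(\Phi))}\le c\Big(\frac dm\Big)^{1/4}.$$
*If $d=1$, the right-hand side can be replaced by $1/(2m)$, and this is witnessed by a signal whose minimiser is unique.*

## 4. Consequences for Restricted Isometry Constants

The RIC $\delta_{2m}(\Phi)$ is the maximum of $\big|\|\Phi v\|_2^2-1\big|$ over $2m$-sparse Euclidean unit vectors. For exact recovery, the counterexamples of [5] have since been matched by sufficient conditions [1, 11]. In [4] these examples were adapted so as to violate the robust NSP. Theorem 3 shows that, for the same matrices, the minimiser does incur the corresponding error.

**Corollary 4 (Small RIC and large error).** *Let $0<p\le1$, $0<\rho<1$ and*
$$a:=\min_{0<x\le1}\frac{1+x^2}{1+x^{2-p}/\rho}.$$
*There are matrices $\Phi_m$ with one-dimensional null spaces such that, as $m\to\infty$, $\limsup\delta_{2m}(\Phi_m)\le a/(2-a)$ and $C(\Phi_m)\to K(\rho)$.*

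*Proof.* Let $x$ attain the minimum. As in [4], let $z$ have $m$ entries equal to $1$ and $L=\lceil m/(\rho x^p)\rceil$ entries equal to $x$. Its $2m$ largest entries carry the fraction $a_m=m(1+x^2)/(m+Lx^2)$ of $\|z\|_2^2$, and $a_m\to a$.

Take as rows of $\Phi_m$ an orthonormal basis of $z^\perp$ multiplied by $\sqrt{2/(2-a_m)}$. For a $2m$-sparse unit vector $v$, $\|\Phi_mv\|_2^2$ lies between $2(1-a_m)/(2-a_m)$ and $2/(2-a_m)$. Hence $\delta_{2m}\le a_m/(2-a_m)$. Finally $\rho(\Phi_m)=m/(Lx^p)\to\rho$, and Theorem 3 applies. □

## 5. Discussion

The smallest instance optimality constant compatible with failure of the robust NSP has order $(1-\rho)^{-1}$ for $p=0$, order $(1-\rho)^{-1/2}$ for $0<p<1$, and order $1$ for $p=1$. In the non-convex case the robust NSP therefore determines the accuracy of the minimiser up to a square. For $p=1$ the constant can be arbitrarily smaller than the NSP predicts.

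We have not optimised the dependence on $p$. Since $c_p$ is small, Theorem 1(i) is informative only for $\rho$ near $1$. We do not claim that the exponent $1/4$ in Theorem 3 is optimal. The matrices in parts (ii) and (iii) of Theorem 1 are very large, and it would be interesting to know how small they can be made.

## A. Proof of Theorem 1(i)

The idea is that, if $1-\rho$ is much smaller than $C(\Phi)^{-2}$, every piece of the tail of an extremal null vector can be matched with a piece of its head. The Borsuk–Ulam theorem then forces the tail to be almost $m$-sparse, which is also impossible.

Assume $C=C(\Phi)<\infty$. Every $m$-sparse vector is then recovered exactly and is minimal, so
$$v\ \text{is $m$-sparse and}\ v+e\in\mathcal N\quad\Longrightarrow\quad[v]\le[e].\tag{5}$$
We will also use the elementary bound
$$[v+b]\ge[v]+[b]-2[v_E]\quad\text{if $b$ is supported in $E$}.\tag{6}$$

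Let $z$ attain $\rho(\Phi)$, let $\Omega$ index its $m$ largest entries, and put $T=\Omega^c$. By (5), $z$ is not $m$-sparse, and we can normalise it so that
$$[z_T]=1,\qquad[z_\Omega]=1-R,\qquad0\le R\le1-\rho.$$
As in [3], $(z_T)^\star=-z_\Omega$ gives
$$1\le[z]\le C\sigma(z_T).\tag{7}$$
In particular $C\ge1$. Set
$$\omega=\tfrac1{50},\qquad\eta=\frac{\gamma\omega}{12},\qquad\theta=\eta^{1/(1-p)},\qquad\varepsilon^p=\frac{\eta\theta^p}{C}.$$
Since $\eta\varepsilon^{2p}=c_p^2/C^2$, it suffices to derive a contradiction from the assumption
$$R\le\eta\varepsilon^{2p}.\tag{8}$$

**Lemma 5 (Splitting the null vector).** *Let $A\subset T$, $[z_A]\le a\le1$, $0<s\le\varepsilon$ and $R\le\eta as^p$. There are sets $E,F\subset\Omega$, a vector $b$ supported in $E$, and a vector $e$ such that $z_{F\cup A}+b+e\in\mathcal N$ and*
$$[e]\le[b]+\omega a,\qquad[z_E]\le\eta a(s/\varepsilon)^p,\qquad|b_j|\le2|z_j|/s.$$

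*Proof.* Take $y=z_\Omega+sz_A$ and write $y-y^\star=su$. Then $u\in\mathcal N$ and $[u]\le Ca$. Put $\psi=u_T-z_A$. Since $[y^\star]\le[y-z]\le1$,
$$s^p[\psi]\le R+\sum_{j\in\Omega}\big(|z_j|^p-|z_j-su_j|^p\big).\tag{9}$$
For $j\in\Omega$ let $x_j=s|u_j|/|z_j|$, and define
$$E=\{j\in\Omega:\theta<x_j\le2\},\qquad b=u_E,\qquad r=u_{\Omega\setminus E}.$$
The bound on $b_j$ is immediate, and the bound on $[z_E]$ follows from $\theta^p[z_E]\le s^pCa$.

Each summand in (9) is at most $s^p|u_j|^p$. It is negative if $x_j>2$. If $x_j\le\theta$, it is at most
$$|z_j|^p\big(1-(1-x_j)^p\big)\le|z_j|^px_j\le\eta s^p|u_j|^p.$$
Therefore $[\psi]\le[b]+\eta[r]+\eta a$. Applying (5) to $u$ gives $[b]+[r]\le[z_A]+[\psi]$. These two inequalities imply $[r]\le2a$, and then
$$[\psi]\le[b]+3\eta a,\qquad[r]\le[z_A]+3\eta a.$$
Applying (5) to $z-u$ and using (6) gives
$$[z_\Omega-r]+[b]-2[z_E]\le1-[z_A]+[\psi].$$
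So $[z_\Omega-r]\le1-[z_A]+5\eta a$, and hence
$$[r]+[z_\Omega-r]-[z_\Omega]\le R+8\eta a\le9\eta a.$$
Let $F=\{j\in\Omega:|z_j-r_j|<|r_j|\}$. By (1), $\gamma[r-z_F]\le9\eta a$. With $e=\psi+r-z_F$ we have $u=z_{F\cup A}+b+e$ and $[e]\le[b]+12\eta a/\gamma$. □

**Comparing two scales.** By (8), the lemma applies to every $A\subset T$ with $a=1$, both for $s=\varepsilon$ and for $s=\varepsilon^2$. Fix resulting sets $F(A)$ and $F'(A)$ respectively, using primes for the second scale. We claim that for all $A,A'\subset T$,
$$[z_{F(A)\triangle F'(A')}]\le[z_{A\triangle A'}]+3\omega.\tag{10}$$
Subtract the two null vectors and apply (5) to $v=z_F-z_{F'}+b-b'$, which is supported in $\Omega$. This gives
$$[v]\le[z_{A\triangle A'}]+[b]+[b']+2\omega.$$
On the other hand, $[z_{E\cup E'}]\le2\eta$ and $[b_{E'}]\le(2/\varepsilon)^p[z_{E'}]\le2\eta$. Two applications of (6) give
$$[v]\ge[z_{F\triangle F'}]+[b]+[b']-8\eta.$$
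Since $8\eta\le\omega$, this proves (10).

Put $\bar F(A)=\Omega\setminus F(T\setminus A)$. Subtracting from $z$ the null vector associated with $T\setminus A$ gives a null vector $z_{\bar F(A)\cup A}-b-e$ obeying the same bounds. So (10) also holds with $\bar F(A)$ in place of $F(A)$.

**The tail is almost sparse.** We use the parametrisation of partitions due to Hobby and Rice [7]. Divide the unit interval into equal cells indexed by $T$. For $x$ on the unit sphere $S^m\subset\mathbb R^{m+1}$, cut the same interval into consecutive pieces of lengths $x_0^2,\dots,x_m^2$. Let $\pi_i(x)$ be the proportion of cell $i$ covered by the pieces with $x_l>0$. Then $\pi$ is continuous, $\pi(-x)=1-\pi(x)$, and at most $m$ of the $\pi_i(x)$ lie strictly between $0$ and $1$.

Let $A$ contain each $i\in T$ independently with probability $\pi_i(x)$. The Borsuk–Ulam theorem [8] states that a continuous map $S^m\to\mathbb R^m$ takes equal values at some antipodal pair. Applied to $x\mapsto(\mathbb P(j\in F(A)))_{j\in\Omega}$, it gives an $x$ for which
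$$\mathbb P(j\in F(A))+\mathbb P(j\in\bar F(A))=1\quad\text{for all }j\in\Omega.$$
Let $A'=\{i:\pi_i(x)\ge1/2\}$. Let $D\subset T$ index the $m$ largest entries of $z_T$, with $D=T$ if $|T|<m$. Then $\mathbb E[z_{A\triangle A'}]\le[z_D]/2$, and (10) gives
$$1-R=\mathbb E[z_{F(A)\triangle F'(A')}]+\mathbb E[z_{\bar F(A)\triangle F'(A')}]\le[z_D]+6\omega.$$
Hence
$$[z_{T\setminus D}]\le7\omega.\tag{11}$$

**Contradiction when $m\ge2$.** Every $i\in T$ has $|z_i|^p\le1/2$. Assign the entries of $D$, in decreasing order of modulus, alternately to $D_1$ and $D_2$. By (11), both $[z_{D_l}]$ are at least $1/4-7\omega/2$.

Apply the lemma with $A=D_1$, $a=1$ and $s=\varepsilon$, and also subtract the resulting vector from $z$. This gives the null vectors
$$z_{F\cup D_1}+b+e\qquad\text{and}\qquad z_{(\Omega\setminus F)\cup D_2}-b+(z_{T\setminus D}-e).$$
Since $|\Omega|+|D|\le2m$, one of them has the form $z_{G\cup D_l}\pm b+e'$, where $G\subset\Omega$, $|G|+|D_l|\le m$ and $[e']\le[b]+8\omega$.

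Delete $\min(|E|,|D_l|)$ indices from $D_l$, leaving $D'$. Entries on $T$ are no larger than those on $\Omega$, so $[z_{D_l\setminus D'}]\le[z_E]\le\eta$. The vector $z_{G\cup D'}\pm b$ is $m$-sparse, and $[z_G\pm b]\ge[b]-\eta$. Thus (5) gives
$$[b]+[z_{D_l}]-2\eta\le[b]+8\omega+\eta.$$
It follows that $1/4\le23\omega/2+3\eta<12\omega$, which is false.

**Contradiction when $m=1$.** Take $A=T\setminus D$ and $a=[z_A]=\sigma(z_T)$. By (7) and (11), $\varepsilon^p\le1/C\le a\le7\omega$. By (8), the lemma applies with this $a$ and $s=\varepsilon$. Since $\Omega$ is a singleton and $[z_E]\le\eta<[z_\Omega]$, we have $E=\emptyset$. So $z_{F\cup A}+e\in\mathcal N$ with $[e]\le\omega a$.

If $F=\Omega$, then (5) gives $1-R\le(1+\omega)a$, which is false. If $F=\emptyset$, then $z_\Omega+z_D-e\in\mathcal N$, and (5) gives $1-R\le1-a+\omega a$. This contradicts $R\le\eta a$. □

## B. Proof of Theorem 1(ii)

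We start from a null vector $z$ that violates the robust NSP. We then add null vectors that prevent any minimal vector from resembling the tail of $z$.

Put
$$r=\min\big(\tfrac12,\sqrt{1-\rho}\big),\qquad\kappa=\gamma r/8,\qquad\tau=r^2/16.$$
Note that $(r+r^2)\kappa\le r^2/4$. Suppose $k=m-1$ is large enough that $(2/k)^p\le\tau$. Let $n$ be a multiple of $k$ with $m/n\le\min(\tau,\kappa/2)$. Write $\langle f\rangle$ for the average of the $|f_i|^p$, and identify scalars with constant vectors.

Let $\mathcal G=\{g\in\mathbb R^n:\|g\|_\infty\le1,\ \langle g\rangle\le\kappa\}$. Choose a finite $\mathcal F\subset\mathcal G$ such that each $g\in\mathcal G$ has some $f\in\mathcal F$ with $\langle f-g\rangle\le\tau$.

For $f\in\mathcal F$, sort its entries, cut them into $k$ equal groups, and form $\tilde f\in\mathbb R^k$ by keeping one entry of each group. The oscillations of the groups sum to at most $2$. Replacing each entry by its representative therefore changes it by at most $2/k$ on average. By Jensen's inequality, for all scalars $c,c'$,
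$$\langle c+c'\tilde f\rangle\le\langle c+c'f\rangle+\tau|c'|^p.\tag{12}$$

We divide the coordinates into weighted blocks. On a block of size $l$ and weight $w$, entries are written in units of $(w/l)^{1/p}$, so that entries $v$ contribute $w\langle v\rangle$ to $[\,\cdot\,]$. Let $\mathcal N$ be spanned by the following vectors $z$ and $u^f$, $f\in\mathcal F$.

| block | size | weight | $z$ | $u^f$ |
|---|---|---|---|---|
| $H_0$ | $1$ | $r$ | $1$ | $1$ |
| $H_1$ | $k$ | $1-r-r^2$ | $1$ | $\tilde f$ |
| $T$ | $n$ | $1$ | $1$ | $f$ |
| $P_h$, for each $h\in\mathcal F$ | $n$ | $r+r^2/2$ | $0$ | $1$ if $h=f$, otherwise $0$ |

The set $H=H_0\cup H_1$ has size $m$, and $[z_H]/[z_{H^c}]=1-r^2$. So $\rho(\Phi)\ge\rho$.

**Minimal vectors avoid the tail of $z$.** We claim that for every minimal $v$ and scalar $c$, with the average taken over $T$,
$$\langle v_T-c\rangle\ge\kappa|c|^p.\tag{13}$$
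Suppose not, and scale so that $c=1$. Restrict $v$ to the coordinates of $T$ where $0\le v_i\le2$. The result is minimal and equals $1-g$ on $T$, where $|g_i|\le\min(1,|1-v_i|)$. So $g\in\mathcal G$.

Choose $f\in\mathcal F$ with $\langle f-g\rangle\le\tau$, and add $u^f-z$. The new vector equals $\tilde f-1$ on $H_1$, $f-g$ on $T$, $1$ on $P_f$, and zero elsewhere. By (12) and $\langle1-g\rangle\ge1-\kappa$, the change in $[\,\cdot\,]$ is at most
$$-(r+r^2)(1-\kappa)+r+r^2/2+3\tau\le-r^2/16.$$
This contradicts minimality.

**An inequality on the null space.** Let $u=cz+\sum_fc_fu^f$, and put $\alpha=|c|^p$ and $\beta=\sum_f|c_f|^p$. Let $h$ maximise $|c_h|$, and set
$$\beta'=\beta-|c_h|^p,\qquad\mu=\min(\alpha,|c_h|^p)+\beta',\qquad X=\langle c+c_hh\rangle.$$
Then $\mu\ge\min(\alpha,\beta)$ and $X\ge\alpha-\kappa\beta$. Applying (1) repeatedly to the moduli of the coefficients, in decreasing order, gives
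$$[u_{H_0}]\le r(\alpha+\beta-\gamma\mu).$$
By (12) and the triangle inequality,
$$[u_{H_1}]\le(1-r-r^2)X+\tau\beta+\kappa\beta',\qquad[u_T]\ge X-\kappa\beta'.$$
The remaining blocks contribute exactly $(r+r^2/2)\beta$. Since $r\gamma=8\kappa$ and $\beta'\le\mu$,
$$\begin{aligned}[u]-2[u_H]&\ge(r+r^2)X-r\alpha+(r^2/2-\tau)\beta+6\kappa\mu\\&\ge r^2\alpha+3\tau\beta+6\kappa\min(\alpha,\beta).\end{aligned}\tag{14}$$

**The error bound.** Take $u=y-y^\star$, let $S$ index the $m$ largest entries of $y$, and write $\sigma=\sigma(y)$. Each coordinate outside $H$ contributes at most $(\alpha+\beta)/n$ to $[u]$, so $[u_S]\le[u_H]+\tau(\alpha+\beta)$. By (2) and (14),
$$2\sigma\ge\tau\beta+6\kappa\min(\alpha,\beta).\tag{15}$$
On $T$ we have $y^\star+c=y-\sum_fc_ff$. Applying (13) to the minimal vector $y^\star_{T\setminus S}$ and the scalar $-c$ gives
$$\kappa\alpha\le\sigma+\kappa\beta+\kappa\alpha/2.$$
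If $\beta\le\alpha$, this and (15) give $\kappa\alpha\le8\sigma/3$. If $\beta>\alpha$, the same bound follows from (15) alone. Also $\beta\le32\sigma/r^2$ by (15). Finally $[z]\le2$ and $[u^f]\le3r$, so
$$[u]\le2\alpha+3r\beta\le\frac{140}{\gamma r}\,\sigma.$$
Since $r\ge\frac12\sqrt{1-\rho}$, the result follows. □

## C. Proof of Theorem 1(iii) and (iv)

**The lower bound $C(\Phi)\ge2$.** This holds for every $p$. Choose a set $S$ of least size for which some nonzero $u\in\mathcal N$ has $[u_S]\ge[u_{S^c}]$, and let $i\in S$. Every nonzero null vector has less than half of its mass on $S'=S\setminus\{i\}$. So $u_{S'}$ is the unique minimiser for its measurements. The signal $y=u_{S'}-u$ therefore has error $[u]$, while $\sigma(y)\le[u_{S^c}]\le[u]/2$.

**The construction for $p=1$.** Fix $0<\varepsilon<1/2$ and put
$$L=\frac{1+\rho}{1-\rho},\qquad\eta=\frac{\varepsilon}{2L+2},\qquad\lambda=1-\eta.$$
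Choose integers $J,k,n$ with $2\lambda^J\le\varepsilon$, $k\ge6m/\varepsilon$ and $n\ge2k/\eta$. Consider the tree of depth $J$ in which every internal node has one child for each $A\subset\{1,\dots,n\}$.

Assign a real value to the root and a vector $x\in\mathbb R^n$ to each node, with $\sum_ix_i=0$ at the leaves. A node with value $t$ and vector $x$ gives its child $A$ the value
$$t_A=\lambda t+\frac1k\sum_{i\in A}x_i.$$
From these data form a vector $g$. Its coordinate $g_0$ is the root value divided by $\rho$. Each internal node contributes the $n$ coordinates $(1+\eta)t+x_i$, and each leaf contributes the $n$ coordinates $t+x_i$. The vectors so obtained form a subspace $V$, and we take $\mathcal N=V^\perp$. The space $V$ has three properties.

*(a) If $|g_i|\le1$ for all $i\ne0$, then every node value satisfies $|t|\le1$.*

We argue upwards from the leaves, where the value is the mean of the coordinates. If an internal node had $t>1$, then $x_i<-\eta t$ for all $i$. Its child $\{1,\dots,n\}$ would have value below $\lambda t-2t<-1$, which is impossible. The case $t<-1$ is symmetric.

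By scaling, $\rho|g_0|\le\max_{i\ne0}|g_i|$ on $V$. The Hahn–Banach theorem gives $w$ with $\|w\|_1\le1$ and $\rho g_0=\sum_{i\ne0}w_ig_i$ on $V$. So $(\rho,-w)\in\mathcal N$ and $\rho(\Phi)\ge\rho$.

*(b) Let $g\in V$, $\|g\|_\infty\le1$ and $|s|\le1$. There is $g'\in V$ with $g'_0=s$ and $\|g'\|_\infty\le1+\varepsilon$, such that $|g'_i-g_i|\le\varepsilon$ whenever $i\ne0$ and $|g_i|=1$.*

Give the root the new value $t'=\rho s$ and work downwards, maintaining at depth $j$
$$0\le1\pm t'\le L(1\pm t),\qquad|t'-t|\le2\lambda^j.\tag{16}$$
This holds at the root, where $|t|,|t'|\le\rho$. At an internal node, obtain $x'$ by multiplying the positive entries of $x$ by $(1-\lambda t')/(1-\lambda t)$ and the negative entries by $(1+\lambda t')/(1+\lambda t)$. Both factors are positive and at most $L$.

Fix $A$, and apply (a) to the children $\{i\in A:x_i>0\}$ and $\{i\in A:x_i<0\}$. This gives $0\le a,b\le1$ with $t_A=\lambda t+(1-\lambda t)a-(1+\lambda t)b$. Thus
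$$1-t_A=(1-\lambda t)(1-a)+(1+\lambda t)b,$$
$$1+t_A=(1-\lambda t)a+(1+\lambda t)(1-b).$$
The same identities hold for $t'$ and $t'_A$, with the same $a,b$. In particular $t'_A-t_A=\lambda(1-a-b)(t'-t)$. So (16) passes to the child.

The piecewise linear map taking $\lambda t+x_i$ to $\lambda t'+x'_i$ is increasing, is $L$-Lipschitz, and fixes $\pm1$. These two quantities lie within $2\eta$ of the old and new coordinates respectively. As $2L\eta+2\eta=\varepsilon$, the required bounds hold at internal nodes. At the leaves keep $x'=x$, so that each coordinate moves by at most $2\lambda^J\le\varepsilon$.

*(c) For each $i\ne0$, some element of $V$ equals $1$ at $i$ and has modulus at most $2/k$ elsewhere.*

Set the root value and all vectors to zero, except for the entry $x_i=1$ at the node containing $i$. If that node is a leaf, set its other entries to $-1/(n-1)$.

**The error bound for $p=1$.** Let $u=y-y^\star$, and let $S$ index the $m$ largest entries of $y$. By the optimality condition for $\ell^1$ minimisation, some $g\in V$ has $\|g\|_\infty\le1$ and equals $\operatorname{sgn}y^\star$ on the support of $y^\star$.

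Apply (b) with $s=-\operatorname{sgn}u_0$. For each $i\in S\setminus\{0\}$, add the vector from (c) multiplied by $-\operatorname{sgn}u_i-g'_i$. The side effects total at most $6m/k\le\varepsilon$ in any coordinate. The result $g''\in V$ is within $\varepsilon$ of $-\operatorname{sgn}u$ on $S$. Outside $S$ it is bounded by $1+2\varepsilon$, and is within $2\varepsilon$ of $\operatorname{sgn}y^\star$ on the support of $y^\star$. Hence
$$0=\sum_ig''_iu_i\le(1+2\varepsilon)\sigma(y)-(1-2\varepsilon)\big([u_S]+[y^\star_{S^c}]\big).$$
Since $[u]\le[u_S]+[y^\star_{S^c}]+\sigma(y)$, we obtain $C(\Phi)\le2/(1-2\varepsilon)$. This proves (iii).

**The case $p=0$.** Let $z$ be a sparsest nonzero null vector, with $s$ nonzero entries. If $s\le2m$, two distinct $m$-sparse vectors have the same measurements, and $C(\Phi)=\infty$. Otherwise $\rho(\Phi)=m/(s-m)$.

Let $y$ consist of $\lfloor s/2\rfloor+1$ nonzero entries of $z$. Then $y-z$ has fewer than $s/2$ nonzero entries, so it is the unique minimiser. Since $\sigma(y)\le s-2m$, we get $C(\Phi)\ge s/(s-2m)=K(\rho(\Phi))/2\ge K(\rho)/2$. □

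## D. Proof of Theorem 2

Let $z$ attain $\rho(\Phi)$, let $\Omega$ index its $m$ largest entries, and put $\kappa=[z_\Omega]/[z]\ge\rho/(1+\rho)$. We take $\hat y=y-z$. If $\kappa\ge1/2$, then $y=z_\Omega$ works.

Otherwise move $y$ from $z_\Omega$ to $z$, one coordinate at a time, and stop when $[y]=[y-z]$. For $p>0$ the motion is continuous. For $p=0$, pass each coordinate through $0,z_i/2,z_i$, so that $[y]-[y-z]$ increases in unit steps.

At the stopping point, at most one coordinate lies strictly between $0$ and $z_i$. Since $t^p+(1-t)^p\le2^{1-p}$ for $0<t<1$, and $|z_i|^p\le[z_\Omega]/m$,
$$2[y]=[y]+[y-z]\le[z]+(2^{1-p}-1)[z_\Omega]/m.$$
Therefore
$$\frac{\sigma(y)}{[z]}\le\frac12-\kappa+\frac{(2^{1-p}-1)\kappa}{2m}.$$
The right-hand side decreases in $\kappa$, and substituting $\kappa=\rho/(1+\rho)$ gives (4).

For sharpness, let $N=2n+1$ and scale an admissible pair so that $y-\hat y$ is the all-ones vector. The constant in (4) equals $N/(n-m+2^{-p})$, so we must show that $\sigma(y)\ge n-m+2^{-p}$. For $p=0$ this follows from $2[y]\ge[y]+[\hat y]\ge N$.

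For $p>0$ put $x_i=\min(|y_i|^p,1)$ and $G(x)=x-(1-x^{1/p})^p$. The function $G$ is convex and strictly increasing on the unit interval, with $G(0)=-1$, $G(2^{-p})=0$ and $G(1)=1$. Moreover $|y_i|^p-|y_i-1|^p\le G(x_i)$. If $S$ indexes the $m$ largest entries of $y$, then $[\hat y]\le[y]$ implies
$$\sum_{i\notin S}G(x_i)\ge-m.$$
For a fixed value of $\sum_{i\notin S}x_i$, convexity shows that the left-hand side is maximised with at most one $x_i\notin\{0,1\}$. This maximum is strictly increasing in the fixed value, and equals $-m$ at $n-m+2^{-p}$. Hence $\sigma(y)\ge\sum_{i\notin S}x_i\ge n-m+2^{-p}$. □

## E. Proof of Theorem 3

The left inequality is (3). Write $\rho=\rho(\Phi)$, let $z$ attain it, let $\Omega$ index its $m$ largest entries, and put $T=\Omega^c$.

**The case $d=1$.** Normalise so that $[z]=1$, whence $1/K(\rho)=1/2-[z_\Omega]$. Add entries of $z$ to $z_\Omega$ until the resulting vector $y$ first has $[y]>1/2$. Each added entry contributes at most $1/(2m)$, so $\sigma(y)\le1/K(\rho)+1/(2m)$. For $s\ne1$,
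$$[y-sz]=|1-s|^p[y]+|s|^p(1-[y])>1-[y].$$
Thus $y-z$ is the unique minimiser, and the error is $1$.

**General $d$.** We use the following standard consequence of Dudley's entropy bound and the covering estimate for VC classes [9, Corollary 2.2.8 and Theorem 2.6.4]. If $\mathcal H$ is a family of sets of VC dimension at most $d$, and the $X_i$ are independent and centred with $|X_i|\le b_i$, then for an absolute constant $c_0$,
$$\mathbb E\sup_{H\in\mathcal H}\Big|\sum_{i\in H}X_i\Big|\le c_0\Big(d\sum_ib_i^2\Big)^{1/2}.\tag{17}$$

Normalise so that $[z_T]=1$ and $[z_\Omega]=\rho$. Define $\xi>0$ by $\xi^2=12c_0\sqrt{d/m}$. Since $C(\Phi)\ge2$, we may assume that $\xi\le1/2$. Let $A$ contain each index in the support of $z_T$ independently with probability $a=(1-\rho)/2+\xi$, and take $y=z_{\Omega\cup A}$.

For $w\in\mathcal N$ put $D=1-[z_T-w_T]$, and let $\phi(t)=1+|t|^p-|1-t|^p$. Then
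$$\Psi(w):=[y-z+w]-[y-z]=[w_\Omega]-D+\sum_{i\in A}|z_i|^p\phi(w_i/z_i).$$
The triangle inequality gives $D\le[w_T]$. The definition of $\rho$, applied to $z-w$, gives $\rho D\le[w_\Omega]$. With $\mu=2\xi/(1+\rho)\le1$ it follows that
$$\begin{aligned}\mathbb E\Psi(w)&=[w_\Omega]-D+a([w_T]+D)\\&\ge[w_\Omega]-(\rho-2\xi)D\\&=\mu([w_\Omega]+D)+(1-\mu)([w_\Omega]-\rho D)\\&\ge\mu\big(1+\rho-[z-w]\big).\end{aligned}\tag{18}$$

Let $\mathcal H$ consist of the subsets $\{i:w_i/z_i>0\}$, $w\in\mathcal N$, of the support of $z_T$. Its VC dimension is at most $d$. Since $z\in\mathcal N$, it contains every set $\{i:w_i/z_i>t\}$, including the whole support. Also $\sum_{i\in T}|z_i|^{2p}\le1/m$. By (17), we can fix $A$ so that
$$\big|[z_{A\cap H}]-a[z_H]\big|\le\xi^2/12\quad\text{for all }H\in\mathcal H.$$
In particular $\sigma(y)\le a+\xi^2$.

The function $\phi$ takes values between $0$ and $2$ and has three monotone pieces. Each of its superlevel sets is therefore a disjoint union of at most three intervals. Each interval corresponds to a difference of two nested members of $\mathcal H$. Integrating over the levels gives $|\Psi(w)-\mathbb E\Psi(w)|\le\xi^2$ for all $w\in\mathcal N$.

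Write $y^\star=y-z+w$. Then $\Psi(w)\le0$, so (18) gives
$$[y-y^\star]=[z-w]\ge(1+\rho)(1-\xi/2).$$
Consequently
$$\frac1{C(\Phi)}\le\frac{(1-\rho)/2+\xi+\xi^2}{(1+\rho)(1-\xi/2)}\le\frac1{K(\rho)}+3\xi.\qquad\square$$
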